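# TOPOLOGICAL LINEARIZATION OF REGULAR CONSTRAINT SYSTEMS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the system $h(x)=y$, $x\in C$, where $C$ is an arbitrary closed convex subset of a separable Banach space and $h$ is strictly differentiable at a feasible point. Under Robinson's regularity condition, we show that one homeomorphism of $C$ converts this system into its linearization near that point, for all small $y$ at once. It moves each point by at most a constant times the linearization error. The set $C$ need not have a relative interior point, and the kernel of the derivative need not be complemented. Consequently the solution sets locally form a product family of manifolds modeled on a Euclidean space, a half-space, the Hilbert cube or Hilbert space. Unless the linearized feasible set is a single point, regularity is also necessary for all systems with the given derivative to be linearizable. The homeomorphism cannot in general be bi-Lipschitz.

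## SIGNIFICANCE AND EXPLANATION

Nonlinear constraints are usually analyzed through their linearizations. The standard justification is that, under a regularity condition, every solution of one system is close to a solution of the other. This does not say that the solution sets have the same shape.

For closed convex constraints in separable spaces we show that, locally, they do: the two systems differ by a continuous change of variables that equals the identity to first order. The result covers sets without interior, such as order intervals in $L^2$, and compact sets, such as Sobolev balls in a weaker norm.

## 1. Introduction: regularity and linearization.

We study systems
$$h(x)=y,\qquad x\in C,\tag{1.1}$$
where $C$ is a closed convex subset of a separable Banach space $X$, and $h$ takes values in a Banach space $Y$. We assume that $x_0\in C$, that $h(x_0)=0$, and that $h$ is strictly differentiable at $x_0$ with derivative $D$. Thus the Lipschitz constant of $h-D$ on a ball about $x_0$ tends to zero with the radius, as happens when $h$ is $C^1$. The linearized system is
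$$D(x-x_0)=y,\qquad x\in C.\tag{1.2}$$
Let $F$ and $LF$ be the solution sets of (1.1) and (1.2) for $y=0$.

DEFINITION: The point $x_0$ is *regular* if $0\in\operatorname{int}D(C-x_0)$.

Robinson [11] asked how far $LF$ resembles $F$. In $\mathbb R^n$ he showed that regularity gives them the same tangent cone, and he constructed feasible arcs. Under the stronger condition of nondegeneracy he obtained smooth coordinates [12]. For finitely many constraints in $\mathbb R^n$, Guddat, Jongen and Rückmann [5] showed that regularity makes $F$ a topological manifold with boundary, stable under perturbation when compact. Lewis, Nicolae and Tian [7] recently joined nearby points of regular feasible sets in $\mathbb R^n$ by nearly straight feasible paths.

In Banach spaces, coordinates are classical when $C=X$ and $\ker D$ is complemented; see [6] for global versions. Without those assumptions one has the estimates of Lyusternik, Graves and Robinson [10], and continuous selections of Bartle–Graves type [1, 4]. These give maps between $LF$ and $F$ that move points very little, but the maps need not be injective or surjective. We show that the estimate is realized by a change of variables.

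THEOREM 1.1: *Let $X$ be separable, $C$ closed and convex, and $h$ strictly differentiable at the regular point $x_0$. There is a homeomorphism $\Phi$ of $C$ onto itself such that, for all $x\in C$ near $x_0$,*
$$h(\Phi(x))=D(x-x_0),\qquad |\Phi(x)-x|\le K\,|h(x)-D(x-x_0)|.\tag{1.3}$$
*The constant $K$ depends only on $C$, $x_0$ and $D$. One can take $\Phi$ to be the identity outside any given neighborhood of $x_0$.*

In particular $\Phi(x)=x+o(|x-x_0|)$, and near $x_0$ the map $\Phi$ carries $LF$ onto $F$.

When $LF$ is finite-dimensional the proof is elementary. Otherwise it uses ideas from infinite-dimensional topology. Coordinates made from convergent sequences go back to Toruńczyk [13]. Sections 4 and 5 adapt the shrinking method of Edwards and Toruńczyk [9, 14, 15], whose fibred theory for Hilbert cubes is due to Toruńczyk and West [16]. We give these arguments in full, since we need control on arbitrary open sets over an infinite-dimensional base. The most delicate case is that of an infinite-dimensional, locally compact $LF$. Even a fibration with Hilbert cube fibers need not be locally a product [16], and general position then has to be measured in a second norm, defined by $C$.

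In Section 2 we match the solutions of two nearby systems. In Section 3 we turn this matching into a homeomorphism, at the cost of auxiliary variables. Sections 4 and 5 remove those variables. Section 6 completes the proof and gives applications, a converse and an example.

## 2. Correction of infeasible points; matching of two systems.

We take $x_0=0$ and $Y\ne\{0\}$. Since $\Phi$ will be the identity outside a small ball, we may replace $C$ by its intersection with the closed unit ball.

The Robinson–Ursescu theorem [4] says that $D(C)$ is a neighborhood of $0$ if it is absorbing, and that $D|_C$ is open at each point whose image is interior to $D(C)$. Michael's selection theorem [8] therefore gives, after rescaling the norm of $Y$, a continuous map
$$\sigma:\{|y|\le1\}\to C,\qquad D\sigma(y)=y.$$
It also gives a continuous $P_C:X\to C$ with $|P_Cz-z|\le2d(z,C)$.

Put $L=C\cap\ker D$ and $\Delta=(C-C)\cap\ker D$. If $x,x'\in C$ and $Dx=Dx'$, then averaging each with $\sigma(-Dx/\|D\|)$, with weights proportional to $1$ and $\|D\|$, gives points of $L$. Hence
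$$\Delta\subset(1+\|D\|)(L-L).\tag{2.1}$$

Until Section 6 we assume that $L$ is infinite-dimensional. There are two cases.

- **Case (H):** $L$ is not compact. Let $|\cdot|_*$ be the norm of $X$.
- **Case (Q):** $L$ is compact. Let $|\cdot|_*$ be the Minkowski functional of $C-C$, a norm on $\operatorname{span}C$.

In both cases $|\cdot|\le2|\cdot|_*$, and $L$ lies in the unit ball of $|\cdot|_*$ but is not totally bounded in that norm. In case (Q) this follows from (2.1), since $\Delta$ contains the open $|\cdot|_*$-unit ball of an infinite-dimensional space. So there is $c>0$ such that $L$ is not within $|\cdot|_*$-distance $c$ of any finite-dimensional subspace of $\operatorname{span}C$. Fix a dense sequence $(a_i)$ in $C$, and choose inductively $v_i\in L$ with
$$d_*(v_i,X_i)\ge c,\qquad X_i:=\operatorname{span}\{a_1,\dots,a_i,v_1,\dots,v_{i-1}\}.\tag{2.2}$$

Set $c'=(1+1/c)^{-8}$, $\kappa=200(\|D\|+2)$ and $b=2\kappa+2$. Fix $\eta,\varepsilon>0$ with
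$$120\eta(8b+2)<\tfrac12,\qquad \varepsilon\le\eta^2,\qquad \varepsilon<c'/1000.\tag{2.3}$$
Call $p:C\to Y$ *admissible* if $p(0)=0$ and $p-D$ is $\varepsilon$-Lipschitz. Put $C_\varepsilon=\{x\in C:|Dx|<\varepsilon\}$. An admissible $p$ satisfies $|p|<2\varepsilon$ on $C_\varepsilon$.

The first lemma is a continuous form of the usual stability estimate.

LEMMA 2.1: *For admissible $p$ there is a continuous $R_p:C\times\{|y|\le\frac14\}\to C$ such that $p(R_p(x,y))=y$ and $R_p(x,y)-x$ has norm at most $8|p(x)-y|$ in both $|\cdot|$ and $|\cdot|_*$.*

PROOF: Write $r=p-D$, $e=y-p(x)$ and $w=y-r(x)$, so that $|w|\le\frac12$. With $\lambda=2|e|/(1+2|e|)$ put
$$x^+=(1-\lambda)x+\lambda\,\sigma\big(w+e/(2|e|)\big),$$
and put $x^+=x$ if $e=0$. This is continuous in $(x,y)$, and $Dx^+=w$. The new residual is $r(x)-r(x^+)$, of norm at most $4\varepsilon|e|\le|e|/2$.

The iterates therefore converge uniformly to a solution, and the successive numbers $\lambda$ have sum at most $4|e|$. As $C$ is closed, bounded and convex, the total displacement lies in $4|e|(C-C)$. ∎

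DEFINITION: Let $N$ be a metric space. A family $(W_n)_{n\in N}$ of nonempty closed subsets of $C$ is *nearly convex* if:

(a) it is continuous in the Hausdorff metric, and some admissible $q$ is constant on each $W_n$, with a value of norm at most $2\varepsilon$;

(b) there is a continuous map $(n,z)\mapsto\rho_n(z)\in W_n$ on $N\times X$ with $|\rho_n(z)-z|\le\kappa\,d(z,W_n)$;

(c) $d((1-s)w+sw',W_n)\le120\eta s|w-w'|$ for $w,w'\in W_n$ and $0\le s\le1$.

If $q$ is admissible and $q(w)=q(w')$, then
$$|q((1-s)w+sw')-q(w)|\le2\varepsilon s|w-w'|.\tag{2.4}$$
By Lemma 2.1, the level sets $q^{-1}(y)$ with $|y|\le2\varepsilon$ thus form a nearly convex family, with $\rho_y(z)=R_q(P_Cz,y)$.

Now let $O\subset C_\varepsilon$ be open in $C$. A *width* for $O$ is an $\eta$-Lipschitz function $\delta:C\to[0,\infty)$ that is positive exactly on $O$. Every positive continuous function on $O$ majorizes a width. For admissible $p,q$ with $|p-q|\le\eta\delta$, define
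$$W=\{(x,z)\in O\times O:\ p(x)=q(z),\ |x-z|\le\delta(x)+\delta(z)\}.\tag{2.5}$$
The inequality in (2.5) implies $|x-z|\le3\delta(x)$, and it forces $z\in O$ whenever $x\in O$ and $z\in C$.

LEMMA 2.2: *The fibers of $W$ over either factor $O$ form a nearly convex family.*

PROOF: By symmetry we consider the fibers $W_x$ over the first factor. Put $y=p(x)$ and $e(z)=(|x-z|-\delta(x)-\delta(z))_+$.

Suppose that $q(z)=y$ and $e(z)>0$. Move $z$ toward $x$ through the distance $s=\min\{2e(z),|x-z|\}$ to a point $z'$, and let $z''=R_q(z',y)$. Since $\delta(x)\le|x-z|$,
$$|D(x-z)|\le|q(x)-p(x)|+\varepsilon|x-z|\le2\eta|x-z|.$$
Hence $|q(z')-y|\le3\eta s$, so $|z''-z'|\le24\eta s$ and $|z''-z|\le3e(z)$.

If $z'=x$, then $|z''-x|\le8\eta\delta(x)$, so $z''\in W_x$. Otherwise $s=2e(z)$, and
$$|x-z''|-\delta(x)-\delta(z'')\le e(z)-s+26\eta s\le0,$$
so again $z''\in W_x$. When $e(z)=0$ put $z''=z$.

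Preceding this operation by $R_q(\cdot,y)$ gives a retraction of $C$ onto $W_x$, jointly continuous in $(x,z)$, which moves $z$ by at most
$$56|q(z)-p(x)|+3e(z).\tag{2.6}$$
This bound gives (a), and composition with $P_C$ gives (b). At the point $(1-s)w+sw'$ we have $e\le2\eta s|w-w'|$, so (2.4) and (2.6) give (c). ∎

## 3. Construction of coordinates with auxiliary variables.

Let $(W_n)$ be nearly convex, and write $W=\{(n,w):w\in W_n\}$. We shall parametrize certain sequences converging to points of $W_n$ in two ways: forward from the first term, and backward from the limit. Put $t_k=5^{-k}$.

First we find, for $k\ge1$, Banach spaces $U_k$ independent of the family, linear maps $T_k(n):U_k\to X$ continuous in $n$, and continuous maps $\bar u_k:W\to U_k$, such that
$$\|T_k(n)\|\le2,\qquad|\bar u_k|\le\tfrac12,\qquad|T_k(n)\bar u_k(n,w)-w|\le t_k/2.\tag{3.1}$$
In case (H), take $U_k=X$, $T_k=2I$ and $\bar u_k=w/2$.

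In case (Q), $\Delta$ is totally bounded by (2.1). Suppose that $s,w\in W_n$ and $|w-s|\le d$. Then $|D(w-s)|\le\varepsilon d$, so $R_D(w,Ds)$ shows that $w-s$ is within $8\varepsilon d$ of $\Delta$. For some point $e$ of a fixed finite $\varepsilon d$-net of $\Delta$, we get
$$|\rho_n(s+e)-w|\le9(\kappa+1)\varepsilon d\le d/2.$$
Start with the selection $\rho_n(0)$ and $d=2$, and iterate. We obtain finitely many continuous selections $s_i(n)\in W_n$ such that every point of $W_n$ is at distance less than $t_k/2$ from one of them. Their number $m$ is independent of the family. In particular, **each $W_n$ is compact in case (Q)**.

Take $U_k=\ell_1^m$ and $T_k(n)u=2\sum u_is_i(n)$. Let $2\bar u_k$ be a partition of unity on $W$ subordinate to the sets $\{|w-s_i(n)|<t_k/2\}$. Then (3.1) holds.

Let $M$ be the product of the closed unit balls of the $U_k$, with the product topology. Let $M^\circ$ be the product of the open balls.

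THEOREM 3.1: *For a nearly convex family there is a homeomorphism $\Lambda:W\times M\to N\times M$ that preserves the coordinate $n$ and carries $W\times\{0\}$ into $N\times M^\circ$.*

PROOF: Abbreviate $T_k(n)$ to $T$. For $a\in X$ and $R\in\{bt_k,5bt_k\}$, consider
$$\Omega_k(a,R)=\{u\in U_k:\ |u|\le1,\ d(Tu,W_n)\le t_k,\ |Tu-a|\le R\}.$$
Call $u_0$ a *center* if it satisfies these three inequalities with the right sides halved. If $u\in\Omega_k(a,R)$, then $|Tu-Tu_0|\le3R/2\le8bt_k$. By (c) and (2.3), for $0<s\le1$,
$$d\big((1-s)Tu+sTu_0,W_n\big)\le(1-s)t_k+st_k/2+120\eta s(8b+2)t_k<t_k.$$
The other two inequalities are convex, so they too are strict at $(1-s)u+su_0$.

Hence $\Omega_k(a,R)$ is star-shaped about $u_0$. Its radial function $l(e)$, $|e|=1$, takes values in $[t_k/4,2]$. It is jointly continuous in $(n,a,u_0,e)$: upper semicontinuity follows from closedness, and lower semicontinuity from the strict inequalities. Thus
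$$v\mapsto u_0+l(v/|v|)\,v\tag{3.2}$$
is a homeomorphism of the unit ball onto $\Omega_k(a,R)$. It and its inverse are jointly continuous in the data.

Let $E$ be the space of all $(n,u_1,u_2,\dots)$ such that, with $z_0=0$ and $z_k=T_k(n)u_k$,
$$|u_k|\le1,\qquad d(z_k,W_n)\le t_k,\qquad|z_k-z_{k-1}|\le bt_{k-1}\qquad(k\ge1).$$

*Forward coordinates.* Given the earlier terms, $u_k$ ranges over $\Omega_k(z_{k-1},5bt_k)$. By (b) and (3.1), this set has the center $\bar u_k(n,\rho_n(z_{k-1}))$. Applying (3.2) successively identifies $E$ with $N\times M$.

*Backward coordinates.* The $z_k$ converge uniformly on $E$ to a point $w\in W_n$, and $|z_{k+1}-w|\le bt_k/4$. The condition $|z_1-z_0|\le b$ is redundant. The remaining conditions say that $u_k\in\Omega_k(z_{k+1},bt_k)$, a set with center $\bar u_k(n,w)$. So (3.2) defines a continuous map $E\to W\times M$.

To invert this map, fix $(n,w,v_1,v_2,\dots)$. For $|a-w|\le bt_k/4$, let $\Gamma_k(a)$ be the image under $T$ of the point of $\Omega_k(a,bt_k)$ with coordinate $v_k$. Then $|\Gamma_k(a)-w|\le bt_{k-1}/4$. We must solve $z_k=\Gamma_k(z_{k+1})$ for all $k$.

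Put $R=bt_k$, and let $l_a$ denote the radial function for the point $a$. Contraction toward the center shows that
$$l_{a'}(e)\ge(1-2|a-a'|/R)\,l_a(e).$$
Since $l_a(e)|Te|\le3R/2$, the map $\Gamma_k$ is $3$-Lipschitz. As $3<5$, the limits
$$z_k=\lim_{j\to\infty}\Gamma_k\circ\cdots\circ\Gamma_j(w)$$
exist uniformly in the data and give the unique solution. The $u_k$ are then given by (3.2) and are continuous. Hence $E$ is also homeomorphic to $W\times M$.

Finally, the point with backward coordinates $0$ has $u_k=\bar u_k(n,w)$. It satisfies all the inequalities strictly, so its forward coordinates lie in $M^\circ$. ∎

Apply this theorem to both projections of (2.5), obtaining $\Lambda_1,\Lambda_2$. Then $\Theta=\Lambda_2\Lambda_1^{-1}$ is a homeomorphism of $O\times M$, and
$$\Theta(x,u)=(z,u')\quad\Longrightarrow\quad q(z)=p(x),\quad|z-x|\le3\delta(x).\tag{3.3}$$
This is the desired change of variables, except for the factor $M$.

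The same construction with $q=p$ supplies the homeomorphisms needed to remove that factor. For a fixed admissible $p$, the *level* of a point $x$, or of a point $(x,u)$ in a product, means $p(x)$.

LEMMA 3.2: *Let $\delta$ be a width for an open set $G\subset C_\varepsilon$. Let $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$ be closed embeddings of a space $Z$ in $G\times M$. Suppose that $\alpha_2,\beta_2$ take values in $M^\circ$, that $p\alpha_1=p\beta_1$, and that $|\alpha_1-\beta_1|\le\delta(\alpha_1)+\delta(\beta_1)$. Then some level-preserving homeomorphism of $G\times M^3$ takes $(\alpha,0,0)$ to $(\beta,0,0)$ and moves the first coordinate $x$ by at most $3\delta(x)$.*

PROOF: For $a\in M^\circ$, the formula $(\theta_au)_k=u_k+(1-|u_k|)a_k$ defines a homeomorphism of $M$ taking $0$ to $a$. It and its inverse are jointly continuous in $(a,u)$. By Dugundji's theorem, continuous maps from closed subsets of $G\times M$ into the convex set $M^\circ$ extend over $G\times M$.

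Use (2.5) with $O=G$ and $q=p$. Define $a,a':Z\to M^\circ$ by
$$\Lambda_1((\alpha_1,\beta_1),0)=(\alpha_1,a),\qquad\Lambda_2((\alpha_1,\beta_1),0)=(\beta_1,a').$$
Extend $(\beta_2,a)$ from $\alpha(Z)$, and $(\alpha_2,a')$ from $\beta(Z)$. Perform the following operations on $(x,u,v,w)$.

1. Apply $\theta$ to $(v,w)$, using the first extension evaluated at $(x,u)$.
2. Apply $\Theta$ to $(x,w)$.
3. Apply $\theta^{-1}$ to $(u,w)$, using the second extension evaluated at $(x,v)$.
4. Exchange $u$ and $v$.

Their effect is
$$(\alpha_1,\alpha_2,0,0)\mapsto(\alpha_1,\alpha_2,\beta_2,a)\mapsto(\beta_1,\alpha_2,\beta_2,a')\mapsto(\beta_1,0,\beta_2,0)\mapsto(\beta_1,\beta_2,0,0).\qquad∎$$

## 4. Approximation; general position.

A *tolerance* on a metric space $T$ is a positive continuous function $\gamma$. Every tolerance majorizes one with arbitrarily small Lipschitz constant. A map $g:Z\to T$ is *$\gamma$-close* to $f$ if $d(g,f)\le\gamma\circ f$. We say that $f$ is *approximable* by maps of some class if this can be achieved for every $\gamma$. All maps are continuous.

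For a family $\mathcal S$ of subsets of $Z$, call $f$ an *$\mathcal S$-map* if each point of $T$ has a neighborhood whose preimage lies in a member of $\mathcal S$. This property is open. Indeed, let $\lambda(t)$ be the supremum of the radii, at most $1$, of balls about $t$ that are such neighborhoods. Then $\lambda$ is positive and $1$-Lipschitz, and every map $\lambda/4$-close to $f$ is an $\mathcal S$-map.

The next lemma is a standard convergence argument; compare [15].

LEMMA 4.1: *Let $T$ be open in a complete metric space, and let $\mathcal F$ be a set of maps $Z\to T$. Suppose that for each $k$, every member of $\mathcal F$ is approximable by $\mathcal S_k$-maps in $\mathcal F$. Then every $f_0\in\mathcal F$ is approximable by uniform limits of members of $\mathcal F$ that are $\mathcal S_k$-maps for all $k$.*

PROOF: Begin with a small, bounded, $1$-Lipschitz tolerance $\gamma_0$, less than a quarter of the distance to the complement of $T$. Choose an $\mathcal S_{k+1}$-map $f_{k+1}\in\mathcal F$ that is $\gamma_k$-close to $f_k$. Then choose a $1$-Lipschitz $\gamma_{k+1}\le\gamma_k/4$ so that all maps $2\gamma_{k+1}$-close to $f_{k+1}$ are $\mathcal S_{k+1}$-maps. Since $\gamma_{k+1}\circ f_{k+1}\le\frac12\gamma_k\circ f_k$, the uniform limit is $2\gamma_k$-close to each $f_k$. ∎

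If $Z$ is complete and $\mathcal S_k$ is an open cover of mesh at most $1/k$, the limit is a closed embedding. If also the members of $\mathcal F$ are surjective, the limit has dense image, so it is a homeomorphism.

Fix an admissible $p$ and a nonempty open $O\subset C_\varepsilon$. Call a map *proper* if every sequence whose image converges has a convergent subsequence. In case (Q) we shall use the following fact:

(P) *If $f:Z\to O$ is proper, $pg=pf$ and $|g-f|\le\frac12d(f,C\setminus O)$, then $g$ is proper.*

To see this, let $g(z_m)\to x\in O$. By Lemma 2.1, $f(z_m)$ approaches the compact set $p^{-1}(p(x))$, so it has a convergent subsequence. The assumed inequality puts the limit in $O$, and properness of $f$ applies.

LEMMA 4.2: *Let $Z$ be a separable metric space and $f:Z\to O$ a map, proper in case (Q). Let $\psi:Z\to\mathbb R$ be continuous, and let $Z',Z''$ be disjoint closed subsets of $Z$. Let $\mathcal S$ consist of the sets on which $\psi$ is bounded and which miss $Z'$ or $Z''$. Then $f$ is approximable by $\mathcal S$-maps $g$ with $pg=pf$.*

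PROOF: Take an arbitrarily small $\frac1{100}$-Lipschitz tolerance $\tau\le\min\{1,\frac1{10}d(\cdot,C\setminus O)\}$ on $O$, and put $t=\tau\circ f$. A locally finite partition of unity gives $\tilde f=\sum\varphi_ia_i$ with $(1+\|D\|)|\tilde f-f|\le\varepsilon t$.

Choose a continuous $\nu\ge1+|\psi|$ with $\tilde f(z)\in X_{\lfloor\nu(z)\rfloor}$. Choose $\chi:Z\to[0,1]$ equal to $0$ on $Z'$ and $1$ on $Z''$. Writing $\nu=k+s$ with $k=\lfloor\nu\rfloor$, define the continuous map
$$w=(1-\chi)\big[(1-s)v_{2k}+sv_{2k+2}\big]+\chi\big[(1-s)v_{2k+1}+sv_{2k+3}\big]\in L.$$
Let $I(z)$ be the set of indices that have nonzero coefficients. Put
$$x=(1-t)\tilde f+tw,\qquad g=R_p(x,pf).$$
We have $|x-f|\le3t$. Since $Dw=0$ and $|Df|<\varepsilon$, we also have $|D(x-f)|\le2\varepsilon t$. Hence $|p(x)-pf|\le5\varepsilon t$, and
$$|g-x|_*\le40\varepsilon t,\qquad|g-f|\le4t.$$

We claim that, with $\tau_0=\tau(g(z))$,
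$$|g(z)-g(z')|_*\le c'\tau_0/10\quad\Longrightarrow\quad I(z)\cap I(z')\ne\emptyset.\tag{4.1}$$
Under the hypothesis, the Lipschitz bound on $\tau$ puts $t(z)$ and $t(z')$ in $[\tau_0/2,2\tau_0]$. Thus
$$d:=|x(z)-x(z')|_*\le c'\tau_0/10+160\varepsilon\tau_0<c'\tau_0/2.$$
Suppose that the index sets are disjoint, and let $m$ be the larger of their minima. Modulo $X_m$, the vector $x(z)-x(z')$ equals a sum $\sum_{i\ge m}b_iv_i$ of at most eight terms, with $\sum|b_i|\ge\tau_0/2$. By (2.2),
$$c|b_i|\le d+\sum_{j>i}|b_j|$$
for each of these terms. Working down from the largest index gives $\sum|b_i|\le d/c'$, a contradiction. This proves (4.1).

If $I(z)$ meets $I(z')$, then $|\nu(z)-\nu(z')|\le2$, and we cannot have $z\in Z'$ and $z'\in Z''$. In case (H), (4.1) therefore shows that $g$ is an $\mathcal S$-map. In case (Q), it shows that $g(Z')\cap g(Z'')=\emptyset$. Since $g$ is proper by (P), it is again an $\mathcal S$-map. ∎

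Call a closed set $A\subset O$ *thin* if the identity of $O$ is approximable by level-preserving closed embeddings $O\to O$ whose images miss $A$.

LEMMA 4.3: *The projection $O\times M\to O$ is approximable by level-preserving closed embeddings with thin images.*

PROOF: Let $Z$ be the disjoint union of $O\times M$ and $O\times[0,1]$. Let $Z_k$ be its subset $(O\times M)\sqcup(O\times[1/k,1])$. Let $\mathcal F$ consist of the level-preserving maps $f:Z\to O$, proper in case (Q), such that $|f(x,t)-x|\le\lambda t$ on $O\times[0,1]$ for some $\lambda<1$. The projection belongs to $\mathcal F$.

Embed $Z$ as a closed subset of $\mathbb R^{\mathbb N}$. Choose countably many triples $(\psi,Z',Z'')$ so that every coordinate function occurs and the pairs $(Z',Z'')$ separate points. For each triple and each $k$, consider the family of sets whose intersections with $Z_k$ belong to the family $\mathcal S$ of Lemma 4.2.

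These families satisfy the hypothesis of Lemma 4.1. Indeed, given $f\in\mathcal F$, take $g$ from Lemma 4.2. Take $\chi:Z\to[0,1]$ equal to $1$ on $Z_k$ and to $0$ on $O\times[0,1/(2k)]$. Then $R_p((1-\chi)f+\chi g,pf)$ equals $g$ on $Z_k$, and differs from $f$ by at most a constant times $\chi|g-f|$. It belongs to $\mathcal F$ if $g$ is close enough to $f$.

We obtain a level-preserving $f$, close to the projection, with $|f(x,t)-x|\le t$. It is injective and proper, hence a closed embedding, on each $Z_k$.

Let $\gamma\le1$ be a $\frac12$-Lipschitz tolerance on $O$, and put $\beta(x)=f(x,\gamma(x))$. This map is injective, is $\gamma$-close to the identity, and misses $f(O\times M)$. If $\beta(x_m)$ converges in $O$, then $\gamma(x_m)\ge\frac23\gamma(\beta(x_m))$ is bounded away from zero. The points $(x_m,\gamma(x_m))$ then lie in one $Z_k$, so they converge. Thus $\beta$ is a closed embedding, and $f(O\times M)$ is thin. ∎

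## 5. Removal of the auxiliary variables.

In case (H), let $\Sigma$ be the unit sphere of $\ell_2$. In case (Q), let $\Sigma$ be a copy of the Hilbert cube $Q$ in that sphere. Form the cone $\mathbb B=[0,1]\Sigma$ and the suspension $\mathbb S=[0,\infty)\Sigma\cup\{\infty\}$. Complements of balls form a neighborhood base at $\infty$.

We use two classical facts [3, 9].

- The spaces $M$, $M^3$, $M^{\mathbb N}$, $\Sigma$, $\mathbb B$ and $\mathbb S$ are all homeomorphic to $\ell_2$ in case (H), and to $Q$ in case (Q). This follows from theorems of Keller, Klee, Kadec and Anderson.
- In $\ell_2$ or $Q$, every homeomorphism between Z-sets extends to a homeomorphism of the whole space (Anderson).

A Z-set is a closed set that every map from $Q$ can be made to miss by an arbitrarily small change. Finite sets are Z-sets, as are $\Sigma\subset\mathbb B$ and $\frac12M\times\{0\}\times\{0\}\subset M^3$.

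We first remove the auxiliary variables over a nonempty thin set $A$. Identify $M$ with $\Sigma$, and put
$$\zeta(x,u)=(x,d(x,A)u),\qquad O_A=\zeta(O\times M)\subset O\times\ell_2.$$
The space $O_A$ is open in a complete metric space. The map $\zeta$ collapses the fibers over $A$ and is a homeomorphism elsewhere.

LEMMA 5.1: *For any $o\in M$, the map $\zeta$ is approximable by level-preserving homeomorphisms $g:O\times M\to O_A$ with $g(a,o)=(a,0)$ for all $a\in A$.*

PROOF: Apply Lemma 4.1 to the maps $\zeta\Psi^{-1}$, where $\Psi$ is a level-preserving homeomorphism fixing $A\times\{o\}$ pointwise. Covers can be transported by such homeomorphisms. So it suffices, given an open cover $\mathcal V$ of $O\times M$, to find one such map that is a $\mathcal V$-map and is close to $\zeta$.

Take an open set $G$ with $A\subset G\subset O$, and a width $\delta$ for $G$. Our $\Psi$ will be the identity off $G\times M$ and will move $x$ by at most $3\delta(x)$. The fiber of $O_A$ over $x$ has diameter at most $2d(x,A)$. Hence $\zeta\Psi^{-1}$ is as close to $\zeta$ as we wish, once $G$ and then $\delta$ are small enough. It remains to arrange that each $a\in A$ has a neighborhood $N$ with $\Psi(N\times M)$ inside a member of $\mathcal V$.

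*Coordinates over $G$.* Put $V=M^3$, a product of balls, and identify $(M,o)$ with $(V^{\mathbb N},0)$. We use a standard switching of coordinates. Define rotations of $V\times V$ factor by factor, rescaling each pair so that the maximum of its two norms is preserved. A quarter turn is $(v,u)\mapsto(u,-v)$.

For $t\ge0$ and $k=\lfloor t\rfloor$, define $J_t:V\times V^{\mathbb N}\to V^{\mathbb N}$ as follows. In the sequence $(v,u_1,u_2,\dots)$, numbered from $0$, apply quarter turns successively to the positions $(0,1),\dots,(k-1,k)$. Then apply the fraction $t-k$ of a quarter turn to the positions $(k,k+1)$. The maps $J_t$ and $J_t^{-1}$ are jointly continuous and preserve the origin. The first $k$ entries of $J_t(v,u)$ are $u_1,\dots,u_k$.

Taking $t=1/d(x,O\setminus G)$, with $t=0$ if $G=O$, identifies $G\times M$ with $G\times V\times V^{\mathbb N}$. Fix a nonzero $e\in M^\circ$. Identify $V\times V^{\mathbb N}$ with $\mathbb S$ so that the origin corresponds to $0$ and $((e,0,0),0)$ corresponds to $\infty$.

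Choose a neighborhood $G_1\subset G$ of $A$ that is closed in $O$. Take $\delta$ so small that $3\delta(a)<d(a,C\setminus G_1)$ for $a\in A$, and that each set
$$\{(x',u)\in G\times\mathbb S:\ |x'-x|\le5\delta(x),\ |u|\le2\delta(x)\}\tag{5.1}$$
lies in a member of $\mathcal V$.

*First move.* Since $A$ is thin, there is a level-preserving closed embedding $\beta:O\to O$ that misses $A$ and is $\delta$-close to the identity on $G_1$. Apply Lemma 3.2 to two embeddings of $A\sqcup G_1$. Both send $a\in A$ to $(a,0)$. On $G_1$ the first is $(\beta(x),e)$ and the second is $(x,e)$.

Multiplying by the identity of $V^{\mathbb N}$, we obtain a homeomorphism $\Psi_1$ of $G\times\mathbb S$. It fixes $A\times\{0\}$ and carries $\beta(G_1)\times\{\infty\}$ onto $G_1\times\{\infty\}$.

Choose a closed neighborhood $G_2$ of $A$ that misses $\beta(G_1)$ and is so small that $H=\Psi_1(G_2\times\mathbb S)$ lies over $G_1$. The closed set $H$ misses $G\times\{\infty\}$. Thus $|u|$ is bounded on $H$, locally in $x$.

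*Second move.* Choose a continuous $\lambda:G\to(0,1]$ with $\lambda(x)|u|\le\delta(x)$ on $H$, and equal to $1$ outside a subset of $G$ that is closed in $O$. Put $\Psi_2(x,u)=(x,\lambda(x)u)$ and $\Psi=\Psi_2\Psi_1$. For $a\in A$ and a small neighborhood $N$ of $a$, the set $\Psi(N\times\mathbb S)$ lies in (5.1) with $x=a$.

Near a boundary point of $G$ in $O$, the maps $\Psi^{\pm1}$ preserve the factor $V^{\mathbb N}$, while $\delta\to0$ and $t\to\infty$. In the original coordinates they therefore preserve arbitrarily many initial entries. So they extend continuously by the identity. ∎

THEOREM 5.2: *Suppose that $L$ is infinite-dimensional, $p$ is admissible and $O\subset C_\varepsilon$ is open. Then the projection $\pi:O\times M\to O$ is approximable by level-preserving homeomorphisms.*

PROOF: Write $P=O\times\mathbb B$ in place of $O\times M$, and put $\partial P=O\times\Sigma$. Let $\mathcal F$ consist of the maps $\pi\Theta$, with $\Theta$ a level-preserving homeomorphism of $P$. By Lemma 4.1 and transport of covers, it suffices to approximate $\pi$ by $\mathcal V$-maps in $\mathcal F$, for an arbitrary open cover $\mathcal V$ of $P$.

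Take an arbitrarily small $\frac14$-Lipschitz tolerance $\gamma\le\frac14$ such that each set
$$\{(x',u)\in P:\ |x'-x|\le4\gamma(x),\ |u|\le4\gamma(x)\}\tag{5.2}$$
lies in a member of $\mathcal V$.

*Step 1: a map that is one-to-one over the image of $\partial P$.* By Lemma 4.3, choose a level-preserving closed embedding $j:\partial P\to O$, close to $\pi$, with thin image $A$. Identify $(\mathbb B,\Sigma)$ with $(M^3,\frac12M\times\{0\}\times\{0\})$, and let $o$ correspond to the origin. Lemma 3.2 gives a level-preserving homeomorphism $\Theta_1$, with $\pi\Theta_1$ close to $\pi$, such that $\Theta_1(\xi)=(j(\xi),o)$ for $\xi\in\partial P$.

Take $g$ from Lemma 5.1, let $\pi_A:O_A\to O$ be the projection, and put $f=\pi_Ag\Theta_1$. With sufficiently close choices, $f$ is $\gamma$-close to $\pi$. Moreover $f^{-1}(A)=\partial P$, and:

(*) *For $\xi\in\partial P$, the preimages under $f$ of neighborhoods of $j(\xi)$ form a neighborhood base at $\xi$.*

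The map $f$ is approximable by members of $\mathcal F$. Indeed, for any other $g'$ from Lemma 5.1 we have $f=(\pi_Ag')(g'^{-1}g\Theta_1)$, and $\pi_Ag'$ can be arbitrarily close to $\pi$.

Since being a $\mathcal V$-map is open, it now suffices to find a homeomorphism $\Xi$ of $P$, with $\pi\Xi=\pi$, such that $f\Xi^{-1}$ is a $\mathcal V$-map.

*Step 2: a radial change of variable.* Parametrize the region $\gamma(x)\le|u|\le1$ by $(\xi,s)\in\partial P\times[0,1]$, linearly along rays, with $s=1$ on $\partial P$. Put $\phi(v)=v/(1+v)$ and $\phi(\infty)=1$.

There are a tolerance $\mu\le\gamma\circ\pi$ on $\partial P$ and an open cover $\mathcal N$ of $\partial P$ such that each set
$$\{(\xi,\phi(\mu(\xi)v)):\ \xi\in N,\ v\ge0,\ |v-l|\le3\}\qquad(N\in\mathcal N,\ l\ge0)\tag{5.3}$$
lies in a member of $\mathcal V$. To obtain them, use compactness of $[0,1]$ and a partition of unity to make $\mu$ small compared with local Lebesgue numbers of $\mathcal V$ along rays. Then choose the sets $N$ small, with $\log\mu$ nearly constant on each. This works because $\phi(\mu v)$ is $\mu$-Lipschitz in $v$ and $1$-Lipschitz in $\log\mu$.

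By (*), we can choose open sets $G_k\supset A$, $k\ge0$, with $\overline{G_{k+1}}\subset G_k$ and $\bigcap G_k=A$, such that:

(i) each point of $G_0$ has a neighborhood whose preimage under $f$ lies in $N\times(0,1]$ for some $N\in\mathcal N$;

(ii) if $f(\xi,s)\in G_{k+1}$ and $s'\ge s$, then $f(\xi,s')\in G_k$.

Let $\ell=\sum_{k\ge1}\varphi_k$, where $\varphi_k:O\to[0,1]$ equals $1$ on $G_{k+1}$ and $0$ off $G_k$. Then $\ell:O\to[0,\infty]$ is continuous, vanishes off $G_1$, and is infinite exactly on $A$. Put
$$\omega(\xi,s)=s+\min_{s\le s'\le1}\ell(f(\xi,s')).$$
This is continuous and increases strictly from $0$ to $\infty$ as $s$ goes from $0$ to $1$. By (ii),
$$\ell\circ f-2\le\omega\le\ell\circ f+1.$$
Define
$$\Xi(\xi,s)=\big(\xi,\phi(\mu(\xi)\omega(\xi,s))\big),$$
and let $\Xi$ be the identity where $|u|\le\gamma(x)$. This is a homeomorphism of $P$ with $\pi\Xi=\pi$.

We check that each $x\in O$ has a neighborhood $U$ with $\Xi(f^{-1}(U))$ inside a member of $\mathcal V$.

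- If $x\in A$, this follows from (*).
- If $x\in G_0\setminus A$, take $U$ as in (i), with $|\ell-\ell(x)|\le1$ on $U$. Then $\Xi(f^{-1}(U))$ lies in a set (5.3).
- If $x\notin G_0$, take $U$ disjoint from $G_1$ and within distance $\gamma(x)$ of $x$. On $f^{-1}(U)$ we have $\omega\le1$ wherever $\omega$ is defined. So each point $(x',u)$ of $\Xi(f^{-1}(U))$ has $|u|\le2\gamma(x')$. As $f$ is $\gamma$-close to $\pi$, these points lie in (5.2). ∎

## 6. Applications: linearization; local structure; necessity of regularity.

PROOF OF THEOREM 1.1: Multiply $h-D$ by the function of $|x|$ that equals $1$ on $[0,s]$ and decreases linearly to $0$ at $2s$. Extend the product by zero, and call it $r$. Its Lipschitz constant tends to zero with $s$. Put $q=D+r$. It suffices to find a homeomorphism $\Phi$ of $C$ with $q\Phi=D$ and $|\Phi(x)-x|\le K|r(x)|$.

*Infinite-dimensional $L$.* For small $s$, the map $q$ is admissible and $O=\{r\ne0\}$ lies in $C_\varepsilon$. By (2.3), $\delta=|r|/\eta$ is a width for $O$. Take $\Theta$ from (3.3), with $p=D$.

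By Theorem 5.2 there are homeomorphisms $f_0,f_1:O\times M\to O$, both $\delta$-close to $\pi$, with $Df_0=D\pi$ and $qf_1=q\pi$. Then
$$\Phi=f_1\Theta f_0^{-1}$$
is a homeomorphism of $O$ with $q\Phi=D$. Adding the three displacements gives $|\Phi(x)-x|\le7\delta(x)$. Since $\delta$ is $\eta$-Lipschitz and vanishes off $O$, both $\Phi$ and $\Phi^{-1}$ extend continuously by the identity. We may take $K=7/\eta$.

*Finite-dimensional $L$.* By (2.1), the kernel of $D$ on $\operatorname{span}C$ is $E=\operatorname{span}L$. Let $P$ be a bounded projection of $X$ onto $E$. Define $Ty=(I-P)x$ for any $x\in\operatorname{span}C$ with $Dx=y$. This is a linear right inverse of $D$, and the map $\sigma$ shows that it is bounded. Thus $\operatorname{span}C=E\oplus TY$ is closed, and we may take it to be $X$.

For small $y\ne0$, the set $C$ contains $(1-|y|)L+|y|\sigma(y/|y|)$. It follows that a relative interior point $e$ of $L$ is interior to $C$.

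If $0\in\operatorname{int}C$, put $H=X$ and let $\Gamma$ be the identity. Otherwise choose a closed hyperplane $X'\supset TY$ complementary to $e$. Near $0$, the set $C$ is then $\{x'+te:t\ge g(x')\}$, where $g$ is convex and Lipschitz with $g(0)=0$. Put
$$H=\{x'+te:t\ge0\},\qquad\Gamma(x'+te)=x'+(t+g(x'))e.$$
In both cases $\Gamma$ is a bi-Lipschitz map between neighborhoods of $0$ in $H$ and in $C$, and $D\Gamma=D$.

For small $s$, the contraction principle shows that $\Psi=I+T\circ r\circ\Gamma$, extended by the identity, is a homeomorphism of $H$. It satisfies $D\Psi=q\Gamma$ near $0$. Hence $\Phi=\Gamma\Psi^{-1}\Gamma^{-1}$, extended by the identity, satisfies $q\Phi=D$. Also
$$|\Phi(x)-x|\le\operatorname{Lip}(\Gamma)\,\|T\|\,|r(\Phi(x))|.$$
As $r$ has small Lipschitz constant, the required estimate follows. ∎

The map $\Phi$ sends every short segment of $LF$ issuing from $x_0$ to a continuous feasible arc with the same initial derivative. These arcs fill a neighborhood of $x_0$ in $F$. We also obtain a list of the possible local structures.

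COROLLARY 6.1: *Under the hypotheses of Theorem 1.1, there is a homeomorphism $\xi$ from an open subset of $Y\times M$ onto a neighborhood of $x_0$ in $C$ such that $h(\xi(y,u))=y$. Here $M$ is*

- *$\mathbb R^k$ or a closed half-space in $\mathbb R^k$, if $\dim LF=k<\infty$;*
- *the Hilbert cube, if $LF$ is infinite-dimensional and locally compact;*
- *$\ell_2$, if $LF$ is not locally compact.*

PROOF: By Theorem 1.1 we may assume $h=D$. In the first case use $\Gamma$, since $H=TY\oplus(H\cap E)$. In the other cases, $LF$ is locally compact exactly when $L$ is compact. Apply Theorem 3.1 to the level sets of $D$ over $N=\{|y|<\varepsilon\}$, and Theorem 5.2 to $O=C_\varepsilon$. They give homeomorphisms $N\times M\cong C_\varepsilon\times M\cong C_\varepsilon$ over $N$. ∎

Parameters can be included. Suppose that $h(x,\lambda)$ is strictly differentiable at $(x_0,\lambda_0)$, with $\lambda$ in a separable Banach space, and that $x_0$ is regular for $h(\cdot,\lambda_0)$. Then Theorem 1.1 applies to $(h(x,\lambda),\lambda-\lambda_0)$. The resulting homeomorphism preserves $\lambda$ and linearizes all nearby perturbed systems together.

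Convex inclusions, and in particular conic constraints, are also covered.

COROLLARY 6.2: *Let $X$ and $Y$ be separable, and let $\mathcal G:X\rightrightarrows Y$ have closed convex graph. Let $f$ be strictly differentiable at $x_0$, with linearization $f_0(x)=f(x_0)+f'(x_0)(x-x_0)$. Suppose that $0\in f(x_0)+\mathcal G(x_0)$ and that $0$ is interior to the range of $f_0+\mathcal G$. Then near $(x_0,0)$ the graph of $f_0+\mathcal G$ is carried homeomorphically onto that of $f+\mathcal G$ by a map $(x,y)\mapsto(\varphi(x,y),y)$ with*
$$|\varphi(x,y)-x|\le K|f(x)-f_0(x)|.$$

PROOF: Apply Theorem 1.1 to $h(x,w)=f(x)+w$ on the graph of $\mathcal G$. ∎

Regularity is exactly the right hypothesis.

PROPOSITION 6.3: *Let $C$, $x_0$ and $D$ be given, with $LF\ne\{x_0\}$. Suppose that for every quadratic polynomial $h$ with $h(x_0)=0$ and $h'(x_0)=D$, some homeomorphism $\Phi$ of $C$ fixes $x_0$ and satisfies $h(\Phi(x))=D(x-x_0)$ near $x_0$. Then $x_0$ is regular.*

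PROOF: Take $x_0=0$, a nonzero $v\in LF$, and $\lambda\in X^*$ with $\lambda(v)=1$. Given $y\in Y$, let $h(x)=Dx+\lambda(x)^2y$. For small $t>0$,
$$t^2y=h(tv)=D\Phi^{-1}(tv)\in D(C).$$
Thus $D(C)$ is absorbing, and the Robinson–Ursescu theorem gives regularity. ∎

Finally, the word "homeomorphism" in Theorem 1.1 cannot be replaced by "bi-Lipschitz map". Let $A:\ell_1\to\ell_2$ be a bounded linear surjection, and put
$$C=X=\ell_1\times\ell_2\times\mathbb R,\qquad h(a,u,t)=Aa-tu.$$
The origin is regular, and $LF=\ker A\times\ell_2\times\mathbb R$. The points with $t\ne0$ are dense in $F$, and near each of them $(a,t)$ is a bi-Lipschitz coordinate system on $F$.

A bi-Lipschitz equivalence between nonempty open parts of $LF$ and $F$ would therefore embed a ball of $\ell_2$ in $\ell_1\times\mathbb R$. Since $\ell_1$ has the Radon–Nikodým property, this embedding would have a Gâteaux derivative at some point [2]. That derivative would embed $\ell_2$ linearly in $\ell_1$, which is impossible.

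## REFERENCES

[1] R. G. Bartle and L. M. Graves, Mappings between function spaces. Trans. Amer. Math. Soc. 72 (1952), pp. 400–413.

[2] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1. American Mathematical Society, Providence, RI, 2000.

[3] C. Bessaga and A. Pełczyński, Selected Topics in Infinite-Dimensional Topology. PWN, Warsaw, 1975.

[4] A. L. Dontchev and R. T. Rockafellar, Implicit Functions and Solution Mappings, 2nd ed. Springer, New York, 2014.

[5] J. Guddat, H. Th. Jongen and J. Rückmann, On stability and stationary points in nonlinear optimization. J. Austral. Math. Soc. Ser. B 28 (1986), pp. 36–56.

[6] O. Gutú and J. A. Jaramillo, Fibrations on Banach manifolds. Pacific J. Math. 215 (2004), pp. 313–329.

[7] A. S. Lewis, A. Nicolae and T. Tian, Local geometry of feasible regions via smooth paths. arXiv:2408.06984, 2024.

[8] E. Michael, Continuous selections, I. Ann. of Math. 63 (1956), pp. 361–382.

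[9] J. van Mill, Infinite-Dimensional Topology: Prerequisites and Introduction. North-Holland, Amsterdam, 1989.

[10] S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), pp. 497–513.

[11] S. M. Robinson, Local structure of feasible sets in nonlinear programming, Part I: Regularity. MRC Technical Summary Report 2459, University of Wisconsin–Madison, 1982.

[12] S. M. Robinson, Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy. Math. Programming Study 22 (1984), pp. 217–230.

[13] H. Toruńczyk, Absolute retracts as factors of normed linear spaces. Fund. Math. 86 (1974), pp. 53–67.

[14] H. Toruńczyk, On CE-images of the Hilbert cube and characterization of Q-manifolds. Fund. Math. 106 (1980), pp. 31–40.

[15] H. Toruńczyk, Characterizing Hilbert space topology. Fund. Math. 111 (1981), pp. 247–262.

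[16] H. Toruńczyk and J. West, Fibrations and bundles with Hilbert cube manifold fibers. Mem. Amer. Math. Soc. 80 (1989), no. 406.
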